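\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ehat}{\widehat{\mathbb{E}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\title{A Short Proof of Asymptotic Normality\\ for Stratified Prediction-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stratified prediction-powered inference (\texttt{StratPPI}) estimates a population parameter from a few human labels and many automatic ones, correcting the automatic labels separately in each stratum. Its confidence intervals rest on a central limit theorem of Fisch et al.\ for the minimizer of a loss that need not be convex. In this paper, we give a simpler proof of that theorem. We write the loss exactly as a linear term plus a fixed quadratic multiplied by one scalar function, and show that this function obeys a law of large numbers on the whole parameter set. Two inequalities then give the result. The proof has no preliminary consistency step, no first-order condition, and no random matrix to invert. It covers general losses, any dimension, and data-dependent tuning parameters with arbitrary real limits. We also state the domination condition that the original proof uses tacitly, and show that the theorem is false without it.
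\end{abstract}

\section{Introduction}

Human ratings of a language model are costly, and ratings from an automatic judge (an \emph{autorater}) may be biased. Prediction-powered inference (\texttt{PPI}) uses a small human-rated sample to remove that bias \cite{ppi,ppipp}. Since an autorater can behave differently on different kinds of input, Fisch, Maynez, Hofer, Dhingra, Globerson and Cohen \cite{strat} proposed making the correction stratum by stratum. Their main result \cite[Theorem~2]{strat} says that the resulting estimator $\hat\theta$ is asymptotically normal around the target $\theta^*$.

Their proof has a global stage and a local stage. First, a uniform law of large numbers for the loss and a consistency theorem for minimizers bring $\hat\theta$ near $\theta^*$. Then the first-order condition at $\hat\theta$ is expanded, a second uniform law controls the Hessian at a random intermediate point, and this Hessian is inverted. The usual shortcut through convexity is unavailable, because the bias correction gives some of the losses negative weights.

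We replace both stages by one. Take the loss, subtract its tangent at $\theta^*$, and divide by the squared distance to $\theta^*$. This quotient behaves like the loss far from $\theta^*$ and like the Hessian close to it, so a single uniform law does the work of both. Its mean is positive everywhere, which gives the $n^{-1/2}$ rate at once. Suitably normalized, its mean equals one at $\theta^*$, which gives the limit law. The complete proof takes about a page. It uses Taylor's theorem in one variable, the ordinary law of large numbers and central limit theorem, and elementary facts about convergence.

\section{Related Work}

The proof in \cite{strat} follows the classical treatment of smooth M-estimators, as presented by Newey and McFadden \cite{nm} and adapted to stratified samples by Wooldridge \cite{wooldridge}. Other analyses of \texttt{PPI} also treat consistency separately. The normality theorem for \texttt{PPI++} \cite{ppipp} takes it as a hypothesis, and Lee and Kim \cite{leekim} prove it before expanding their estimating equation. Kluger and Bates \cite{kluger} study a different estimator under adaptive sampling, using symmetrization and chaining. Both \cite{ppipp} and \cite{kluger} allow nonsmooth losses, which are outside the scope of the theorem considered here.

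Two known methods avoid a consistency step. Hjort and Pollard \cite{hp} obtain consistency and normality together when the empirical objective is convex. Kuchibhotla \cite{kuchibhotla} uses a fixed point theorem to find and expand a critical point near $\theta^*$. Neither method by itself locates the global minimizer of a nonconvex objective, as the \texttt{StratPPI} theorem requires.

Closest to our argument is the method of Pollard \cite{pollard} and Sherman \cite{sherman}; see also \cite[Theorem~7.1]{nm} and \cite[Theorem~5.23]{vdv}. We take from it our two final comparisons, with the true parameter and with the minimizer of a quadratic. In those works the comparisons are local, and consistency is a hypothesis. Parametrizing by distance and direction is familiar from the locally conic models of Dacunha-Castelle and Gassiat \cite{dcg}, and Gassiat \cite{gassiat} uses uniform laws for normalized scores to bound likelihood ratios. The finite-net proof of the uniform law is classical (cf.\ \cite{jennrich}). Our contribution is to apply that law to the second-order quotient on the entire parameter set, so that the two comparisons need no prior localization.

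\section{Preliminaries}

We use the setting of \cite{strat}. Appendix~\ref{app:proofs} contains the regularity conditions and the proofs.

Let $X$ be an input, $Y$ its label, and $f(X)$ the prediction of a fixed autorater. Given a loss $\ell_\theta(x,y)$ and a compact set $\Theta\subset\mathbb{R}^d$, the target is
\[
\theta^*=\operatorname*{argmin}_{\theta\in\Theta}\E[\ell_\theta(X,Y)].
\]
The input space is split into fixed strata $\mathcal A_1,\dots,\mathcal A_K$ of known masses $w_k=\mathbb P(X\in\mathcal A_k)>0$. From the conditional distribution on stratum $k$ we draw $n_k$ labeled and $N_k$ unlabeled examples, all independently. The totals $n=\sum_k n_k$ and $N=\sum_k N_k$ tend to infinity.

\subsection{A rectified stratified average}

For a function $\phi(x,y)$, put $\phi^f(x,y)=\phi(x,f(x))$ and $\E\phi=\E[\phi(X,Y)]$. In stratum $k$, let $P_k$ denote the conditional expectation, $\hat P_k$ the average over the labeled sample, and $\tilde P_k$ the average over the unlabeled sample. Given real tuning parameters $\hat\lambda_k$, which may depend on all the data, define
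\[
\Ehat\phi=\sum_{k=1}^K w_k\Big[\hat P_k\phi-\hat\lambda_k\hat P_k\phi^f+\hat\lambda_k\tilde P_k\phi^f\Big].
\]
The map $\Ehat$ is linear. Since $\E=\sum_k w_kP_k$, its error is a combination of the centered averages $D_k=\hat P_k-P_k$ and $\tilde D_k=\tilde P_k-P_k$:
\begin{equation}\label{eq:centered}
\Ehat\phi-\E\phi=\sum_{k=1}^K w_k\Big[D_k\phi-\hat\lambda_kD_k\phi^f+\hat\lambda_k\tilde D_k\phi^f\Big].
\end{equation}

\subsection{A stratified prediction-powered estimator}

The stratified loss is $L(\theta)=\Ehat\ell_\theta$, and the \texttt{StratPPI} estimator $\hat\theta$ is any measurable minimizer of $L$ over $\Theta$. These are $L^{\mathrm{SPP}}_{\hat\lambda}$ and $\hat\theta^{\mathrm{SPP}}_{\hat\lambda}$ in \cite{strat}. Throughout, $g=\nabla\ell_{\theta^*}$ denotes the gradient of the loss at the target.

\section{Asymptotic normality from a scalar curvature}

We now state the theorem, describe the identity behind its proof, and compare the argument with the original one.

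\subsection{A stratified central limit theorem}

\begin{theorem}[\texttt{StratPPI}, {\cite[Theorem~2]{strat}}]\label{thm:main}
Suppose that the conditions of Definition~\ref{def:reg} hold, that $n/N\to r\in[0,\infty)$, and that for each $k$,
\[
\hat\lambda_k\pto\lambda_k\in\mathbb R,\qquad n_k/n\to\rho_k>0,\qquad N_k/N\to\tilde\rho_k>0.
\]
With $\Cov_k$ denoting covariance given $X\in\mathcal A_k$, put
\[
A=\sum_{k=1}^Kw_kP_k\nabla^2\ell_{\theta^*},\qquad
B=\sum_{k=1}^Kw_k^2\left(\frac{r}{\tilde\rho_k}\,\lambda_k^2\,\Cov_k(g^f)+\frac1{\rho_k}\,\Cov_k(g-\lambda_kg^f)\right).
\]
Then $\sqrt n(\hat\theta-\theta^*)\dto\mathcal N(0,\Sigma)$, where $\Sigma=A^{-1}BA^{-1}$.
\end{theorem}

One hypothesis needs comment. The conditions printed in \cite{strat} ask that the loss and its derivatives be integrable at each $\theta$. The proof there invokes uniform laws of large numbers for the loss and the Hessian, and the standard hypothesis of such a law is an integrable bound that does not depend on $\theta$ \cite[Lemma~2.4]{nm}. Definition~\ref{def:reg} states these two bounds explicitly. Appendix~\ref{app:dom} shows that the theorem is false if either is omitted, even for convex losses.

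Confidence intervals follow with no further moment assumptions. Let $\widehat\Sigma=\hat A^{-1}\hat B\hat A^{-1}$ be the plug-in estimate. It uses $\hat\theta$, $\hat\lambda_k$, $n/N_k$ and $n/n_k$ in place of $\theta^*$, $\lambda_k$, $r/\tilde\rho_k$ and $1/\rho_k$. The first covariance in $B$ is computed on the unlabeled sample, and the other moments on the labeled sample.

\begin{corollary}[\texttt{StratPPI CI}, cf.\ {\cite[Corollary~2]{strat}}]\label{cor:ci}
In the setting of Theorem~\ref{thm:main}, $\widehat\Sigma\pto\Sigma$. If $\Sigma_{jj}>0$, the interval $\hat\theta_j\pm z_{1-\alpha/2}(\widehat\Sigma_{jj}/n)^{1/2}$ therefore covers $\theta_j^*$ with probability tending to $1-\alpha$. Here $z_{1-\alpha/2}$ is the standard normal quantile.
\end{corollary}

\subsection{An exact form of the loss}

Place the origin at $\theta^*$, and measure lengths with $\langle a,a'\rangle=a^\top Aa'$ and $|a|^2=\langle a,a\rangle$. The vector $T=-A^{-1}\Ehat g$ is a combination of sample means, and $\sqrt n\,T$ has the desired limit law. It remains to show that $\hat\theta$ is close to $T$. To do so, we write
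\begin{equation}\label{eq:exact}
L(\theta)-L(0)=\tfrac12\,\hat q(\theta)\,|\theta|^2-\langle T,\theta\rangle\qquad\text{for all }\theta\in\Theta,
\end{equation}
where the scalar $\hat q(\theta)$ measures the curvature of $L$ between $0$ and $\theta$.

\begin{example}[$\hat q$ for mean estimation]
For $\ell_\theta(x,y)=\frac12\|y-\theta\|^2$ we have $A=I$ and $\hat q\equiv1$. Completing the square in \eqref{eq:exact} gives $\hat\theta=T$ whenever $T\in\Theta$.
\end{example}

For a general loss, $\hat q$ is itself a rectified average, and it converges uniformly to a positive continuous function $q$ with $q(0)=1$. Positivity turns the inequality $L(\hat\theta)\le L(0)$ into $|\hat\theta|=O_p(|T|)$. The value $q(0)=1$ then turns $L(\hat\theta)\le L(T)$ into $|\hat\theta-T|=o_p(|T|)$. Table~\ref{tab:compare} lists the steps that this saves.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
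\toprule
Step & Proof in \cite{strat} & This proof\\
\midrule
Central limit theorem & for the gradient at $\theta^*$ & the same\\
Uniform laws of large numbers & two (loss and Hessian), cited & one (scalar), proved\\
Taylor expansion & of the gradient, at a random point & of one loss, along a fixed ray\\
Consistency theorem for minimizers & cited & not used\\
First-order condition at $\hat\theta$ & used & not used\\
Inverse of the empirical Hessian & used & not used\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Two comparisons in \eqref{eq:exact} replace the last three rows.}
\label{tab:compare}
\end{table}

\section{Conclusion}

The \texttt{StratPPI} loss differs from a quadratic only through one scalar factor. A uniform law for that factor controls the estimator both globally and locally. The strata, the autorater and the tuning parameters enter only through the linear identity \eqref{eq:centered}, so negative weights and the resulting loss of convexity need no special treatment.

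\medskip\noindent\textbf{Limitations.} As in \cite{strat}, the result is asymptotic, the number of strata is fixed, the parameter set is compact, and the loss is smooth. In particular, the argument does not cover the quantile loss.

\appendix
\section{Proofs}\label{app:proofs}

All functions of $(x,y)$ are assumed measurable. We call $\phi$ \emph{integrable} if both $\E\|\phi\|$ and $\E\|\phi^f\|$ are finite. Since $w_k>0$, the same then holds within each stratum.

\begin{definition}[Regularity conditions]\label{def:reg}
We require the following.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $\Theta$ is compact, the minimizer $\theta^*$ is unique and interior, and $\E g=0$.
\item For every input $x$ and every true or predicted label $y$, the map $\theta\mapsto\ell_\theta(x,y)$ is continuous on $\Theta$ and $C^2$ on its interior.
\item $A=\E\nabla^2\ell_{\theta^*}$ is positive definite.
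\item $\|g\|^2$ is integrable.
\item For some closed ball $\mathcal U\subset\mathrm{int}(\Theta)$ of positive radius centered at $\theta^*$, the function
\[
b=\sup_{\theta\in\Theta}|\ell_\theta|+\sup_{\theta\in\mathcal U}\|\nabla^2\ell_\theta\|
\]
is integrable.
\end{enumerate}
\end{definition}

Conditions (i) and (ii) are those used in \cite[Definition~A.1 and Lemma~A.2]{strat}. Condition (iii) holds there because the loss is convex and $A$ is nonsingular; we make no other use of convexity. Condition (iv) says that the covariances in the theorem exist. Condition (v) is the domination discussed after Theorem~\ref{thm:main}.

We first transfer the two basic limit theorems to $\Ehat$, under the hypotheses of Theorem~\ref{thm:main}.

\begin{lemma}[Central limit theorem]\label{lem:clt}
$\sqrt n\,\Ehat g\dto\mathcal N(0,B)$.
\end{lemma}
\begin{proof}
We have $n/n_k\to1/\rho_k$ and $n/N_k\to r/\tilde\rho_k$, so $D_kg^f$ and $\tilde D_kg^f$ are $O_p(n^{-1/2})$. Replacing $\hat\lambda_k$ by $\lambda_k$ in \eqref{eq:centered} and using $\E g=0$ therefore gives
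\[
\sqrt n\,\Ehat g=\sum_{k=1}^Kw_k\Big[\sqrt n\,D_k(g-\lambda_kg^f)+\sqrt n\,\tilde D_k(\lambda_kg^f)\Big]+o_p(1).
\]
The $2K$ centered averages on the right are independent. Apply the central limit theorem to each and add the covariances.
\end{proof}

\begin{lemma}[Uniform law of large numbers]\label{lem:lln}
Let $\phi_s(x,y)$ be real-valued and continuous in $s$ on a compact metric space $\mathcal S$, with $\sup_s|\phi_s|$ integrable. Then $s\mapsto\E\phi_s$ is continuous, and $\sup_s|\Ehat\phi_s-\E\phi_s|\pto0$.
\end{lemma}
\begin{proof}
Let $\omega_\eta=\sup\{|\phi_s-\phi_{s'}|:\mathrm{dist}(s,s')<\eta\}$. By uniform continuity and dominated convergence, $P_k\omega_\eta\to0$ as $\eta\to0$, which proves the first claim. If the open $\eta$-balls around $s_1,\dots,s_m$ cover $\mathcal S$, then
\[
\E\sup_s|D_k\phi_s|\le\sum_{i=1}^m\E|D_k\phi_{s_i}|+2P_k\omega_\eta.
\]
The finite sum tends to zero by the law of large numbers in $L^1$, and $\eta$ is arbitrary. The same argument applies to $D_k\phi_s^f$ and $\tilde D_k\phi_s^f$. The second claim now follows from \eqref{eq:centered}, since $\hat\lambda_k=O_p(1)$.
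\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Translate so that $\theta^*=0$. For vectors, write $\langle a,a'\rangle=a^\top Aa'$ and $|a|^2=\langle a,a\rangle$, and put $T=-A^{-1}\Ehat g$. By Lemma~\ref{lem:clt}, $\sqrt n\,T\dto\mathcal N(0,\Sigma)$. It suffices to show that $|\hat\theta-T|^2=o_p(1/n)$.

\medskip\noindent\textbf{The curvature.} On the compact set $\mathcal S=\{(t,u):t\ge0,\ |u|=1,\ tu\in\Theta\}$, define
\[
Q_{t,u}=\frac{2}{t^2}\big(\ell_{tu}-\ell_0-t\,u^\top g\big)\quad(t>0),\qquad Q_{0,u}=u^\top\nabla^2\ell_0\,u.
\]
Fix $\delta>0$ with $\{|\theta|\le\delta\}\subset\mathcal U$. For $t\le\delta$, Taylor's theorem gives $Q_{t,u}=u^\top\nabla^2\ell_{\tau u}\,u$ for some $\tau\in[0,t]$. Hence $Q$ is continuous on $\mathcal S$, including at $t=0$. This formula for $t\le\delta$, and the definition for $t>\delta$, bound $|Q|$ by a constant multiple of $b+\|g\|$. By Lemma~\ref{lem:lln}, $\hat q=\Ehat Q$ converges uniformly in probability to the continuous function $q=\E Q$. By the choice of norm and condition (i),
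\[
q(0,u)=1,\qquad q(t,u)=2t^{-2}\big(\E\ell_{tu}-\E\ell_0\big)>0\quad(t>0).
\]
Since $\mathcal S$ is compact, $c=\min q$ is positive, and $q(t,u)\to1$ uniformly in $u$ as $t\to0$.

Regard $\hat q$ as a function of $\theta=tu$, taking any fixed $u$ when $\theta=0$. Applying the linear map $\Ehat$ to the definition of $Q$ gives \eqref{eq:exact}:
\[
L(\theta)-L(0)=\tfrac12\,\hat q(\theta)\,|\theta|^2-\langle T,\theta\rangle\qquad(\theta\in\Theta).
\]

\noindent\textbf{Two comparisons.} With probability tending to one, $\inf\hat q\ge c/2$ and $T\in\Theta$. We work on this event. The inequality $L(\hat\theta)\le L(0)$ gives $\frac c4|\hat\theta|^2\le\langle T,\hat\theta\rangle$, so
\[
|\hat\theta|\le4|T|/c=O_p(n^{-1/2}).
\]
In particular, both $\hat q(\hat\theta)$ and $\hat q(T)$ tend to $1$ in probability. The inequality $L(\hat\theta)\le L(T)$ rearranges to
\[
|\hat\theta-T|^2\le\big(1-\hat q(\hat\theta)\big)|\hat\theta|^2+\big(\hat q(T)-1\big)|T|^2=o_p(1/n).\qedhere
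\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ci}}

\begin{proof}
By Theorem~\ref{thm:main}, $\hat\theta\pto\theta^*$, so we may work on the event $\hat\theta\in\mathcal U$. Lemma~\ref{lem:lln}, applied with zero tuning parameters to the entries of $\nabla^2\ell_\theta$ on $\mathcal U$, gives $\hat A\pto A$.

Apart from its weight $w_k^2$, each term of $\hat B$ is $n/m$ times a sample covariance of $m$ vectors, where $m$ is $n_k$ or $N_k$. If the gradients are evaluated at $\theta^*$, this term has the required limit, by the law of large numbers and $\hat\lambda_k\pto\lambda_k$. Evaluating them at $\hat\theta$ changes the $i$th vector by some $e_i$ with
\[
\|e_i\|\le(1+|\hat\lambda_k|)\,\|\hat\theta-\theta^*\|\,\beta_i.
\]
Here $\beta_i$ is the value of $b+b^f$ at a labeled example, or of $b^f$ at an unlabeled one. The $\beta_i$ are i.i.d.\ with finite mean, so $\mathbb P(\max_i\beta_i>\varepsilon m)\le m\,\mathbb P(\beta_1>\varepsilon m)\to0$ for every $\varepsilon>0$. Thus
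\[
\frac nm\cdot\frac1m\sum_{i=1}^m\|e_i\|^2\le(1+|\hat\lambda_k|)^2\cdot n\|\hat\theta-\theta^*\|^2\cdot\frac{\max_i\beta_i}{m}\cdot\frac1m\sum_{i=1}^m\beta_i=o_p(1).
\]
By Cauchy--Schwarz, the term changes by $o_p(1)$. Hence $\hat B\pto B$ and $\widehat\Sigma\pto\Sigma$. Coverage follows from Theorem~\ref{thm:main} and Slutsky's theorem.
\end{proof}

\section{The need for domination}\label{app:dom}

Both examples below have $K=1$, $N=n$ and a convex $C^2$ loss. They satisfy conditions (i)--(iv) above and every condition printed in \cite[Definition~A.1]{strat}, with integrability at each $\theta$ holding for both true and predicted labels. In each, just one of the two suprema in (v) is not integrable, and the conclusion of Theorem~\ref{thm:main} fails.

\begin{example}[An undominated Hessian changes the variance]
Let $X$ be uniform on $(0,1]$, and let $Y$ be an independent uniform sign. Take $\Theta=[-1,1]$, $f\equiv1$, $\hat\lambda_1=0$, and
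\[
\ell_\theta(x,y)=\tfrac12(\theta-y)^2+|\theta|-x\arctan(|\theta|/x).
\]
With $\psi_\theta(x)=\theta|\theta|/(x^2+\theta^2)$, the derivatives are
\[
\ell_\theta'=\theta-y+\psi_\theta(x),\qquad \ell_\theta''=1+\frac{2|\theta|x^2}{(x^2+\theta^2)^2}.
\]
The loss and its first derivative are bounded, and the second derivative is bounded in $x$ for each fixed $\theta$. We have $\theta^*=0$ and $A=B=1$, so the claimed limit is $\mathcal N(0,1)$.

However, $\E\psi_\theta=\theta\arctan(1/|\theta|)\sim\pi\theta/2$ and $\E\psi_\theta^2\to0$ as $\theta\to0$. For fixed $a$, Chebyshev's inequality gives
\[
\sqrt n\,L'(a/\sqrt n)=(1+\pi/2)\,a-n^{-1/2}\sum_{i=1}^nY_i+o_p(1).
\]
Since $L'$ is strictly increasing, for large $n$ we have $\sqrt n\,\hat\theta\le a$ exactly when $L'(a/\sqrt n)\ge0$. Therefore $\sqrt n\,\hat\theta\dto\mathcal N\big(0,(1+\pi/2)^{-2}\big)$.
\end{example}

\begin{example}[An undominated loss destroys consistency]
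Let $\Theta$ be the closed unit disk in $\mathbb R^2$. Choose unit vectors $u_j$ and numbers $a_j\in(\frac12,1)$, for $j\ge1$, so that the caps $\{\theta\in\Theta:u_j^\top\theta>a_j\}$ are pairwise disjoint. Take $\mathbb P(X=j)=2^{-j}$, $Y\equiv0$, $f\equiv1$, $\hat\lambda_1=1$, and, for $y\in\{0,1\}$,
\[
\ell_\theta(j,y)=\tfrac12\|\theta\|^2+y\,h_j(\theta),\qquad h_j(\theta)=4^j\,\frac{(u_j^\top\theta-a_j)_+^3}{(1-a_j)^3}.
\]
Each $\theta\in\Theta$ lies in at most one cap, so the loss and its derivatives are integrable at each $\theta$. On $\|\theta\|\le\frac12$ the loss equals $\frac12\|\theta\|^2$, and $\theta^*=0$.

Let $\hat p_j$ and $\tilde p_j$ be the frequencies of $j$ in the labeled and unlabeled samples. Then
\[
L(\theta)=\tfrac12\|\theta\|^2+\sum_j(\tilde p_j-\hat p_j)\,h_j(\theta).
\]
Along $n=2^j$, the probability that $j$ occurs in the labeled sample but not in the unlabeled one tends to $(1-e^{-1})e^{-1}>0$. On that event $L(u_j)\le\frac12-4^j/n<0$, whereas $L\ge0$ on $\|\theta\|\le\frac12$. Hence $\|\hat\theta\|>\frac12$ on that event, and $\hat\theta$ is not consistent.
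\end{example}

\end{document}
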